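# The cost of cloning in the generalized Hospital Residents setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloning turns a Hospital Residents instance into a Stable Marriage (SM) instance, at a cost of $dq$ edges for a hospital with $d$ applicants and quota $q$. Nasre and Rawat studied popular matchings when hospitals also place upper quotas on a laminar family of classes (the LCSM$^+$ problem), and noted that they knew no reduction to SM in that setting. We study the size of reductions that replace each hospital by an SM gadget depending only on that hospital. For a classification of depth $\delta$ we construct a gadget with $O(d\cdot\min\{\delta,\log 2d\}\cdot\log 2q)$ edges. Stable, dominant and popular maximum matchings of the resulting SM instance project to stable, maximum cardinality popular and popular maximum matchings, respectively. For $2\le q\le d/2$, we prove that a gadget with any one of these three properties needs $\Omega(d\log q)$ edges, even without classes. In this range the worst-case size is therefore $\Theta(d\log q)$ for bounded depth, and it is determined up to a factor $O(\log d)$ for arbitrary depth.

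## 1 Introduction

Suppose that a course has 200 places and 2000 applicants. The textbook way to treat it by one-to-one matching methods is to create 200 clones of the course and let every applicant rank all of them [11]. The 2000 acceptable pairs become 400,000. If the course also limits its intake from each department, and from each programme within a department, then identical clones no longer express its constraints. We ask how large a one-to-one market must be in order to stand in for such a course.

An instance of the LCSM$^+$ problem [12, 19] is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ of residents and hospitals, with $n$ vertices, $m$ edges and strict preferences. The neighbours of a hospital $h$ are its *applicants*. The hospital has a laminar family of *classes* of applicants, and each class $C$ has a positive upper quota $q(C)$. The set of all applicants is a class, with quota $q(h)$. A set of applicants is *feasible* if it respects every quota. A matching assigns each resident to at most one hospital and gives each hospital a feasible set.

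The *depth* of $h$ is the largest number of classes that contain one applicant. Depth one gives the Hospital Residents problem HR$^+$. The partition case PCSM$^+$ has depth at most two. SM is the case in which every $q(h)$ is one.

**Stability and popularity:** A matching is *stable* if there is no pair $(r,h)$ such that $r$ prefers $h$ to her assignment and $h$ can feasibly add $r$, possibly in place of a resident it likes less.

To compare two matchings, each resident votes for the one she prefers. A hospital pairs the residents it loses with those it gains, working from the finest classes upwards and in order of preference [19]. It casts one vote per pair, and one vote per unpaired resident for the matching that gives it that resident. A matching is *popular* if it loses no such election. A *popular maximum matching* is a maximum cardinality matching that loses to no other maximum cardinality matching. In SM, a popular matching is *dominant* if it defeats every larger matching. Dominant matchings are maximum cardinality popular matchings.

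**Reductions by gadgets:** A *gadget* for $h$ is an SM instance whose residents are the applicants of $h$ together with some *auxiliary* residents. Its hospitals are called *seats*, and its *size* is its number of edges. To substitute the gadget in $G$, each applicant replaces $h$ in her list by her list in the gadget. A matching of the new instance is *projected* by assigning to $h$ the applicants who hold seats of the gadget.

The gadget may depend on the list, classes and quotas of $h$, but not on the rest of $G$. Some such restriction is needed, since otherwise a reduction could solve $G$ and write down the answer.

Nasre and Rawat [19] gave algorithms for a maximum cardinality popular matching and a popular maximum matching in LCSM$^+$. They observed that cloning gives these results for HR$^+$, and that they had no corresponding reduction in the presence of classes. Our results are as follows, with all logarithms to base two.

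- **Upper bound.** A hospital with $d$ applicants, quota $q$ and depth $\delta$ has a gadget of size $O(d\cdot\min\{\delta,\log 2d\}\cdot\log 2q)$. Substituting these gadgets gives an SM instance with $O(m\log^2 n)$ edges, or $O(m\log n)$ edges for HR$^+$ and PCSM$^+$. Its stable, dominant and popular maximum matchings project to stable, maximum cardinality popular and popular maximum matchings of $G$, respectively.
- **Lower bound.** Let $h$ have depth one and $2\le q\le d/2$. A gadget for $h$ that has any one of these three properties in every instance has at least $\frac16 d\log q$ edges.

The bounds match up to a constant factor for HR$^+$, for PCSM$^+$ and for every fixed depth. For unbounded depth a factor $O(\log d)$ remains.

**Related Work:** The closest work is [19]. Its algorithms use the levels of Kavitha [14], in the form given by Cseh and Kavitha [8]. Maximum cardinality popular matchings were also computed for many-to-many instances [4] and under matroid constraints [7, 13]. These algorithms work directly with the capacitated vertices. Kavitha and Makino [16] use ordinary cloning for popular perfect matchings. For Student-Project Allocation [1] with ties, particular cloning schemes are shown to fail in [6, 20]. Ostrovsky and Paes Leme [21] study decomposition into unit-demand agents in markets with money. We know of no published gadget that improves asymptotically on the $dq$ edges of cloning, and of no published superlinear lower bound in this model.

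Several of our tools are borrowed. The simulation of comparators by stable marriage goes back to Mayr and Subramanian [18, 23]; see also [5]. We use the sorting networks of Ajtai, Komlós and Szemerédi [2]. Deep classifications are handled with heavy paths and weighted splitting, as in Sleator and Tarjan [22]. The lower bound adapts the counting argument for sorting networks [17].

**Organization:** Section 2 describes levels and the property we require of a gadget. Section 3 constructs the gadgets, and Section 4 proves the lower bound. We end with a short discussion.

## 2 Levels and modules in the LCSM$^+$ problem

### 2.1 Levels

Let $h$ have applicant set $D$. A *bid vector* is a map $\ell:D\to\{-1,0,1,\dots\}$. Applicant $r$ is *present* if $\ell_r\ge0$. Her *key* is $(\ell_r,r)$. Keys are compared by bid first, and among equal bids the applicant whom $h$ prefers has the larger key.

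The *choice* $\mathrm{ch}_h(\ell)$ is obtained by scanning the present applicants in decreasing order of key and keeping each one who can feasibly be added. Given a set $B$, a class $C$ is *full* if $|B\cap C|=q(C)$. It *shuts out* $r$ if it is full, contains $r$, and all members of $B\cap C$ have larger keys than $r$.

**Lemma 1.**

1. *A feasible set $B$ of present applicants equals $\mathrm{ch}_h(\ell)$ if and only if every present applicant outside $B$ is shut out by some class.*
2. *Raising one applicant's bid never causes another, unchosen, applicant to be chosen.*

*Proof.* Part 1 follows by induction along the scan. For part 2, the feasible sets form a matroid, so a present applicant is unchosen exactly when she is spanned by the present applicants with larger keys. Raising another bid can only enlarge that set. ∎

Suppose a matching $M$ is given and resident $r$ has a *level* $\lambda(r)\ge0$. She *bids* $\lambda(r)$ at the hospitals on her list up to and including $M(r)$, and $\lambda(r)-1$ at the later ones. If unmatched, she bids $\lambda(r)$ everywhere on her list.

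**Definition 1.** A matching $M$ is *$s$-level stable* if the residents can be given levels in $\{0,\dots,s-1\}$ so that unmatched residents have level $s-1$ and every hospital holds its choice from the bids it receives.

This restates the construction $G_s$ of [19]. There, $r$ has copies $r^0,\dots,r^{s-1}$ and unit-capacity dummy hospitals $t_r^0,\dots,t_r^{s-2}$. The dummy $t_r^i$ lists $r^i,r^{i+1}$. The copy $r^i$ lists $t_r^{i-1}$, then the list of $r$, then $t_r^i$, omitting dummies that do not exist. A real hospital orders the copies $r^i$ by the keys $(i,r)$, and each class contains all copies of its members. Before forming $G_s$ we give every hospital all singleton classes, with quota one. This changes neither feasibility nor votes in $G$.

To see the correspondence, note that a stable matching of $G_s$ fills every dummy. So exactly one copy $r^{\lambda(r)}$ is not with a dummy. Given this, the dummies of $r$ lie in no blocking pair exactly when that copy is matched or $\lambda(r)=s-1$. The copies of $r$ that weakly prefer $h$ to their assignment are those numbered up to her bid at $h$. By Lemma 1(1), no pair involving $h$ blocks exactly when $h$ holds the greedy choice from these copies. That choice takes only highest copies.

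Thus the $s$-level stable matchings are exactly the images in $G$ of the stable matchings of $G_s$. For $s=1$ they are the stable matchings. We use the following published results.

- **(K1)** In LCSM$^+$, a 2-level stable matching is a maximum cardinality popular matching. An $s$-level stable matching with $s\ge|\mathcal R|$ is a popular maximum matching [19, Theorems 3 and 4]. The latter is stated there for $s=|\mathcal R|$; for larger $s$, add residents with empty lists.
- **(K2)** In SM, the dominant matchings are exactly the 2-level stable matchings [8]. The popular maximum matchings are exactly the $|\mathcal R|$-level stable matchings [15, Theorems 5 and 9].
- **(K3)** In SM, all stable matchings match the same vertices [10]. Applied to $G_s$, this shows that all $s$-level stable matchings match the same vertices.
- **(K4)** In SM, all maximum cardinality popular matchings match the same vertices [4].

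**Illustrative example.** Let $h$ have depth one, quota 2 and list $r_1,\dots,r_5$. Let the bids be $-1,0,0,0,1$. The choice is $B=\{r_5,r_2\}$, and its least key is $(0,r_2)$. The applicants who would fall below this key with a bid of 0 form the set $P=\{r_3,r_4,r_5\}$.

Suppose each member of $P$ and each member of $B$ sends a signal to a counter, so that $r_5$ sends two. The counter receives five signals. If it absorbs $q=2$ of them and returns the rest to the worst applicants, one each, it reproduces $P$. Our gadgets are built from this feedback loop, with a sorting network as the counter.

### 2.2 Modules

**Definition 2.** A *module* for a hospital $h$ with $d$ applicants is a gadget of the following kind. Each applicant lists a single seat, her *entry*. At most $\min\{d,q(h)\}$ seats are designated as *exits*. Each exit lists a single auxiliary resident, who ranks it last.

For every bid vector $\ell$ there must be a *solution*. This is a matching of the gadget, together with levels in $\{0,\dots,\max(0,\max_r\ell_r)\}$ for the auxiliary residents, such that the following hold when each applicant $r$ bids $\ell_r$ at her entry.

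- **(S1)** All auxiliary residents and all seats other than exits are matched.
- **(S2)** A matched seat holds the neighbour with the largest key, whose bid is nonnegative. An unmatched seat receives only bids of $-1$.
- **(S3)** The matched applicants are $\mathrm{ch}_h(\ell)$, and exactly $|\mathrm{ch}_h(\ell)|$ exits are matched.

The next lemma shows that one solution per bid vector is enough. This lets us use feedback without analysing its dynamics.

**Lemma 2.** *Let $G'$ be obtained from $G$ by substituting a module for every hospital. For every $s\ge1$, the projections of the $s$-level stable matchings of $G'$ are exactly the $s$-level stable matchings of $G$.*

*Proof.* Take an $s$-level stable matching of $G$. In each module, take a solution for the bids that its hospital receives. The union of these solutions is $s$-level stable in $G'$.

Conversely, let $M'$ be $s$-level stable in $G'$, with projection $M$. Keep the levels of the original residents. Fix $h$, and let $\ell$ be the bids at the entries of its module. These are also the bids that $h$ receives under $M$.

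Form an SM instance from the module as follows. Expand the auxiliary residents as in $G_s$. Replace each present applicant $r$ by the single copy $r^{\ell_r}$, who lists only her entry, and delete the other applicants. Both the restriction of $M'$ and a solution for $\ell$ give stable matchings of this instance. By (K3) they match the same applicants. Hence $M(h)=\mathrm{ch}_h(\ell)$ for every $h$, and $M$ is $s$-level stable. ∎

## 3 Reducing LCSM$^+$ to the SM problem

**Theorem 1.** *Every hospital with $d\ge1$ applicants, quota $q$ and a laminar classification of depth $\delta$ has a module of size*
$$O\big(d\cdot\min\{\delta,\log 2d\}\cdot\log 2q\big).$$
*All lists in the module have length at most four, and it can be built in polynomial time.*

We first treat depth one. We then give two ways of combining modules and apply them recursively.

A hospital is *reduced* if its quota is at most its number of applicants and quotas strictly increase along proper inclusions of classes. To reduce a hospital, lower its quota if necessary. Then discard every class whose quota is at least that of a class properly containing it. The feasible sets do not change. We reduce the given hospital at the start, so every quota in this section is at most $q$.

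### 3.1 Hospitals without classes

A *comparator* receives two bits and returns their OR in the earlier position and their AND in the later one. A sequence of bits is *sorted* if its ones come first. It is *nearly sorted* if, for some $g\ge0$, it has at most $q$ zeros among its first $g$ bits and at most $q$ ones among the rest.

**Lemma 3.** *There is a network of $O(N\log 2q)$ comparators that sorts every nearly sorted sequence of length $N$.*

*Proof.* Any $k$ bits can be sorted by an explicit network of $O(k\log k)$ comparators [2]. This settles $N\le3q$.

Otherwise, cut the positions into blocks of length $q$, the last possibly shorter. Let block $j$ contain position $\max(g,1)$. There are at most $q$ zeros before block $j$ and at most $q$ ones after it. A comparator never increases the number of zeros in a prefix or the number of ones in a suffix.

Sort each pair of consecutive blocks, from the last pair to the first. This leaves only zeros after block $j+1$. Do the same from the first pair to the last. This leaves only ones before block $j-1$. Finally, sort every window of three consecutive blocks. One of these windows covers the remaining unsorted part. In total we have used $O(N/q)$ sorting networks on at most $3q$ bits each. ∎

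We now realize this network in SM. A *wire* is a seat that lists a *sender* followed by a *receiver*. It is last on the sender's list and first on the receiver's. It carries 1 if it is matched to its sender, and 0 otherwise. A wire without a sender always carries 0, and an exit is a wire without a receiver.

A comparator with input wires $f,g$ and output wires $f\vee g$, $f\wedge g$ consists of one seat $\gamma$ and three auxiliary residents, with lists
$$\gamma:\ x,\,y,\,z\qquad\quad x:\ f,\,\gamma\qquad\quad y:\ g,\,\gamma,\,f\wedge g\qquad\quad z:\ \gamma,\,f\vee g .$$
Give the three residents a common level $\lambda$ and match them as follows.

| bits on $f,g$ | $x$ | $y$ | $z$ |
|---|---|---|---|
| 0, 0 | $f$ | $g$ | $\gamma$ |
| 1, 0 | $\gamma$ | $g$ | $f\vee g$ |
| 0, 1 | $f$ | $\gamma$ | $f\vee g$ |
| 1, 1 | $\gamma$ | $f\wedge g$ | $f\vee g$ |

In each row (S2) holds at $\gamma$, and the outputs carry the correct bits. Condition (S2) also holds at a wire whose sender and receiver both have level $\lambda$. If it carries 1, the sender wins a tie. If it carries 0, the sender bids $\lambda-1$ and the receiver wins. We call this realization of Lemma 3 a *sorter*.

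**Lemma 4.** *A reduced hospital of depth one with $d$ applicants has a module of size $O(d\log 2q)$.*

*Proof.* Let $k=q(h)\le d$. Take a sorter with $2d$ inputs and outputs $o_1,\dots,o_{2d}$. Its inputs are wires $u_r$, ordered from the worst applicant to the best, followed by wires $v_r$. For the $j$-th worst applicant $r$, create an entry $\alpha_r$ and auxiliary residents $b_r,c_r$, with lists
$$\alpha_r:\ b_r,\,r,\,c_r\qquad\quad b_r:\ o_{k+j},\,\alpha_r,\,v_r\qquad\quad c_r:\ \alpha_r,\,u_r .$$
The exits are $o_1,\dots,o_k$. Each output after $o_{k+d}$ gets a receiver who lists nothing else.

Given $\ell$, let $B=\mathrm{ch}_h(\ell)$. If $|B|=k$, let $\theta$ be the least key in $B$. Otherwise let $\theta=(0,r_0)$, where $r_0$ is the worst applicant. In both cases $B$ consists of the applicants with key at least $\theta$. Let $\lambda$ be the first coordinate of $\theta$, and put $P=\{r:(\lambda,r)<\theta\}$. Thus $P$ consists of the $|P|$ worst applicants.

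Give every auxiliary resident level $\lambda$. For $r\notin P$, match $b_r$ to her output wire. Then $b_r$ bids $\lambda$ at $\alpha_r$ if $r\in P$, and $\lambda-1$ otherwise. The winner at $\alpha_r$ is as follows.

- If $r\in B$, then $\ell_r\ge\lambda$, strictly so if $r\in P$. The winner is $r$.
- If $r\in P\setminus B$, then $\ell_r\le\lambda$. The winner is $b_r$.
- If $r\notin P\cup B$, then $\ell_r<\lambda$. The winner is $c_r$.

Match $\alpha_r$ to the winner. Whichever of $b_r,c_r$ is still unmatched takes her last seat. Then $u_r$ carries 1 exactly when $r\in P\cup B$, and $v_r$ carries 1 exactly when $r\in P\cap B$.

The input of the sorter begins with $|P|$ ones and has $|B|\le q$ further ones. So exactly the first $|P|+|B|$ outputs carry 1. Since $|B|=k$ or $P=\emptyset$, the output $o_{k+j}$ carries 1 exactly when $j\le|P|$. This agrees with how the residents $b_r$ were matched.

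Exactly $|B|$ exits are matched. If an exit is unmatched, then $\lambda=0$ and its sender bids $-1$. Hence we have a solution. ∎

### 3.2 Combining modules

To use a module inside a larger one, we let another resident take an applicant's place in the list of her entry. A solution of the smaller module still satisfies (S2), provided that this resident makes the prescribed bid.

Both combinations use a *proxy* for an applicant $r$. It consists of seats $\alpha_r,\beta_r$ and auxiliary residents $a_r,c_r$. It is attached to one or two *target* seats, and possibly to a further auxiliary resident $b_r$, its *guard*. The lists are
$$\alpha_r:\ a_r,\,r,\,c_r\qquad \beta_r:\ c_r,\,b_r,\,a_r\qquad a_r:\ \beta_r,\,\alpha_r\qquad c_r:\ \alpha_r,\,\text{targets},\,\beta_r .$$
The entry of $r$ is $\alpha_r$. Give $a_r$ and $c_r$ a common level $\mu\ge0$. Let $\nu$ be the guard's bid at $\beta_r$, with $\nu=-1$ if there is no guard. Comparing bids shows that (S2) holds at $\alpha_r$ and $\beta_r$ in each of the following states.

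| state | $\alpha_r$ holds | $\beta_r$ holds | conditions | bids of $c_r$ at the targets |
|---|---|---|---|---|
| idle | $c_r$ | $a_r$ | $\ell_r<\mu,\ \nu<\mu$ | $\mu-1$ |
| refused | $a_r$ | $c_r$ | $\ell_r\le\mu,\ \nu\le\mu$ | $\mu$ |
| accepted | $r$ | $a_r$ | $\ell_r\ge\mu,\ \nu<\mu$ | $\mu$ up to her partner, then $\mu-1$ |
| overruled | $a_r$ | $b_r$ | $\ell_r\le\mu,\ \nu=\mu$ | $\mu$ up to her partner, then $\mu-1$ |

In the last two states $c_r$ is matched to a target.

The first combination cuts the tree of classes. Let $D_1,\dots,D_p$, with $p\ge2$, be classes that partition $D$. We call them *parts*. A class contained in a part is *inner*. The other classes are *outer*, and by laminarity they are unions of parts.

Let $h_i$ be the hospital on $D_i$ with the inner classes contained in $D_i$. Let $h^+$ be the hospital with only the outer classes, in which every applicant $r$ also has a *twin* belonging to the same outer classes. Quotas are unchanged. The hospital $h^+$ ranks all twins, in any fixed order, above all original applicants.

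**Lemma 5.** *Suppose $q(h)\le d$. Modules for $h_1,\dots,h_p$ and $h^+$ can be combined into a module for $h$ using $O(d\log 2q)$ further edges.*

*Proof.* **Construction.** For each $i$, take a sorter with $2|D_i|$ inputs. The inputs are wires $u_r$ for $r\in D_i$, from worst to best, then the exits of the module for $h_i$, and then wires without senders as padding. Label the outputs $o_x$, where $x$ runs from worst to best through the members of $D_i$ and their twins.

Give each $r\in D_i$ a proxy whose only target is her entry for $h_i$. Her guard has the list
$$b_r:\ o_r,\ \text{the entry of $r$ for } h^+,\ \beta_r,\ u_r .$$
For a twin $x$, a resident $b_x$ lists $o_x$ and then the entry of $x$ for $h^+$. The exits of the new module are those of $h^+$.

**Thresholds.** Given $\ell$, let $B=\mathrm{ch}_h(\ell)$ and $B_i=B\cap D_i$. For a full outer class $C$, let $\theta(C)$ be the least key in $B\cap C$. Let $\theta_i$ be the largest $\theta(C)$ over full outer classes $C\supseteq D_i$. If there is none, let $\theta_i=(0,r_0)$, where $r_0$ is the worst member of $D$. Every member of $B_i$ has key at least $\theta_i$.

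Let $\lambda_i$ be the first coordinate of $\theta_i$, and put
$$P_i=\{r\in D_i:(\lambda_i,r)<\theta_i\}.$$
The members of $P_i$ label the first $|P_i|$ outputs of sorter $i$. Let $Q_i$ be the set of labels of the next $|B_i|$ outputs. Give level $\lambda_i$ to the residents of this sorter and to the receivers $b_x$ of its outputs.

We set the outputs labelled by $P_i\cup Q_i$ to 1 and the others to 0. At the end we check that the sorter produces these values.

**The outer module.** In part $i$, the resident $b_x$ bids $\lambda_i$ at $h^+$ if $x\in P_i\cup Q_i$, and $\lambda_i-1$ otherwise. So the key of $x$ at $h^+$ is at least $\theta_i$ exactly when $x\in Q_i$.

We claim that $h^+$ chooses $Q=\bigcup_iQ_i$. This set has as many members as $B$ in each outer class, so it is feasible. Let $x\notin Q$ be present and belong to part $i$. Her key is below $\theta_i$, so $\theta_i\ne(0,r_0)$. Hence $\theta_i=\theta(C)$ for a full outer class $C\supseteq D_i$. Every part $D_j\subseteq C$ has $\theta_j\ge\theta(C)$, so $C$ shuts out $x$ with respect to $Q$. Lemma 1(1) proves the claim.

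Take a solution of the module for $h^+$ with these bids. It matches $|Q|=|B|$ exits. Among the residents $b_x$, only the guards of members of the sets $P_i$ remain to be placed. The guard of $r\in D_i$ bids $\nu_r=\lambda_i$ at $\beta_r$ if $r\in P_i$, and $\nu_r=\lambda_i-1$ otherwise.

**The inner modules.** For $r\in D_i$, put $\ell'_r=\max(\ell_r,\nu_r)$. Take a solution of the module for $h_i$ with bids $\ell'_r-\lambda_i$, and add $\lambda_i$ to all its bids and levels.

Condition (S2) is preserved at its matched seats. At a matched exit, the sender bids at least $\lambda_i$ and beats the new receiver. At an unmatched exit, the sender now bids $\lambda_i-1$, so the receiver takes the seat.

An applicant has key at least $\theta_i$ under $\ell'$ exactly when she does under $\ell$, and in that case the two keys agree. If such an applicant is outside $B$, the class that shuts her out in $h$ is inner, by the definition of $\theta_i$. By Lemma 1(1), the inner module therefore selects exactly $B_i$ from these applicants.

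Let $F_i$ be the set of further applicants that it selects. Each $r\in F_i$ has $\ell'_r\ge\lambda_i$ and key below $\theta_i$. Hence $r\in P_i$ and $\ell_r\le\ell'_r=\lambda_i$. The inner module matches $|B_i|+|F_i|\le q$ of its exits to their senders.

**The proxies.** Give the proxy of $r\in D_i$ the level $\mu=\max(\ell_r,\lambda_i)$, and choose its state as follows.

- If $r\in B_i$, it is accepted. Here $\mu=\ell_r>\nu_r$, because $\ell_r>\lambda_i$ whenever $r\in B_i\cap P_i$.
- If $r\in F_i$, it is overruled. Here $\ell_r\le\mu=\nu_r=\lambda_i$.
- If $\ell'_r=\lambda_i-1$, it is idle.
- Otherwise it is refused.

In each case the conditions of the state hold, and $c_r$ bids $\ell'_r$ at her target. For $r\in P_i\setminus F_i$, match the guard $b_r$ to $u_r$.

**The sorters.** The first $|P_i|$ inputs of sorter $i$ contain $|F_i|\le q$ zeros. The remaining inputs contain $|B_i|+|F_i|\le q$ ones. So the input is nearly sorted and has $|P_i|+|B_i|$ ones. The outputs are the ones we prescribed.

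All auxiliary residents and all seats other than the exits of $h^+$ are matched. No level exceeds $\max(0,\max_r\ell_r)$, and the matched applicants are exactly $B$. ∎

Lemma 5 charges an applicant once for every cut above her, which is too much for a long chain of classes. The second combination splits a chain in the middle.

Let $h$ be reduced, with classes $C_1\subset\dots\subset C_k=D$ and quotas $q_1<\dots<q_k$. Fix $j<k$, and define two hospitals with the preferences of $h$.

- The hospital $h^{\rm out}$ has applicants $D\setminus C_j$. For each $i>j$ it has the class $C_i\setminus C_j$, with quota $q_i-q_j$.
- The hospital $h^{\rm in}$ has applicants $D$ and quota $q_j$. Its other classes are $C_1,\dots,C_{j-1}$, with their original quotas.

**Lemma 6.** *Modules for $h^{\rm out}$ and $h^{\rm in}$ can be combined into a module for $h$ using $O(d)$ further edges.*

*Proof.* Members of $C_j$ keep their entries for $h^{\rm in}$. Every other applicant gets a proxy without a guard. Its targets are her entry for $h^{\rm out}$ and then her entry for $h^{\rm in}$. We keep the exits of both modules, at most $q_k\le d$ in total.

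Given $\ell$, we compute bids $x$ at $h^{\rm out}$ and $y$ at $h^{\rm in}$. Put $y_r=\ell_r$ for $r\in C_j$, and start with $x_r=y_r=-1$ for $r\notin C_j$. While some $r\notin C_j$ is chosen by neither hospital and has $y_r<\ell_r$, raise one of her bids by one: raise $x_r$ if $x_r=y_r$, and raise $y_r$ otherwise.

No bid of $r$ exceeds $\ell_r$, so the process ends. By Lemma 1(2), an applicant outside $C_j$ can be chosen only where she last raised her bid. The final choices $B^{\rm out}$ and $B^{\rm in}$ are therefore disjoint. Let $B$ be their union.

Take solutions of the two modules for the final bids, and set the proxies as follows.

- A chosen applicant is accepted with $\mu=x_r$. She has $y_r=x_r-1$ if she is in $B^{\rm out}$, and $y_r=x_r$ if she is in $B^{\rm in}$, as this state requires.
- A present unchosen applicant has $x_r=y_r=\ell_r$. She is refused with $\mu=\ell_r$.
- An absent applicant is idle with $\mu=0$.

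This matches exactly the applicants in $B$, and exactly $|B|$ exits. It remains to show that $B=\mathrm{ch}_h(\ell)$.

The set $B$ is feasible. The quotas of $h^{\rm in}$ enforce those of $C_1,\dots,C_j$, and for $i>j$ we have $|B\cap C_i|\le q_j+(q_i-q_j)$.

Let $r\notin B$ be present, with key $\kappa=(\ell_r,r)$. She is shut out in $h^{\rm in}$. If this is by a class $C_i$ with $i<j$, the same class shuts her out in $h$. Otherwise $|B^{\rm in}|=q_j$, and all members of $B^{\rm in}$ have $y$-keys above $\kappa$.

In the latter case, each member of $(B^{\rm in}\cup\{r\})\setminus C_j$ has an $x$-key of at least $\kappa$ and is not chosen by $h^{\rm out}$. So she is shut out there by some class $C_i\setminus C_j$. Let $t$ be the largest index arising in this way, or $t=j$ if there is no such member. Then $C_t$ contains $B^{\rm in}\cup\{r\}$. It also contains exactly $q_t-q_j$ members of $B^{\rm out}$, all with $x$-keys above $\kappa$. Since $x,y\le\ell$, the class $C_t$ shuts out $r$ in $h$. Lemma 1(1) completes the proof. ∎

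### 3.3 Arbitrary laminar classifications

Suppose the classes of $h$ form a chain $C_1\subset\dots\subset C_k$, and put $C_0=\emptyset$. The sets $C_i\setminus C_{i-1}$ are its *layers*. Let $w(r)$ be the size of the layer containing $r$, and define
$$\Phi(h)=\sum_{r\in D}\Big(1+\log\frac d{w(r)}\Big).$$

**Lemma 7.** *A hospital whose classes form a chain has a module of size $O(\Phi(h)\log 2q)$.*

*Proof.* We use induction on the number of classes. First reduce $h$. This only merges layers, so $\Phi$ does not increase. Let $j$ be the least index with $|C_j|>d/2$. If $j<k$, apply Lemma 6. If $j=k$, put $h^{\rm in}=h$ and omit $h^{\rm out}$.

If $j=1$, build the module for $h^{\rm in}$ by Lemma 4. Otherwise apply Lemma 5 to $h^{\rm in}$. The parts are $C_{j-1}$ and the remaining singletons, each singleton with quota one. The only outer class is $D$, so Lemma 4 handles the outer hospital and the singletons.

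These steps cost $O(d\log 2q)$ edges. They leave at most two chains, one on $C_{j-1}$ and one on $D\setminus C_j$. The two chains are disjoint, each has at most $d/2$ applicants, and their layers are layers of $h$. Their values of $\Phi$ therefore sum to at most $\Phi(h)-d$. The bound follows by induction. ∎

*Proof of Theorem 1.* We give two constructions and use the smaller one. In each recursive call we first reduce the hospital. Lemma 4 handles depth one, which includes $d=1$.

For the first construction, apply Lemma 5 with the maximal proper classes as parts, adding singletons for uncovered applicants. Then $h^+$ has depth one, and every part is a singleton or has depth at most $\delta-1$. Recursion gives size $O(\delta d\log 2q)$.

For the second, take as parts the maximal classes of size at most $d/2$, again adding singletons for uncovered applicants. The outer classes have more than $d/2$ members, so they form a chain. In $h^+$, the layer containing $D_i$ has size at least $2|D_i|$. Since $\log(d/|D_i|)\ge1$,
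$$2d\ \le\ \Phi(h^+)\ \le\ 4\sum_i|D_i|\log\frac d{|D_i|}.$$
By Lemmas 5 and 7, there is a constant $c$ such that the size $S(h)$ satisfies
$$S(h)\ \le\ \sum_iS(h_i)+c\log 2q\sum_i|D_i|\log\frac d{|D_i|}.$$
For each applicant, the logarithms telescope along the recursion to at most $\log d$. The base cases cost $O(d\log 2q)$ in total. Hence $S(h)=O(d\log 2d\,\log 2q)$.

Every list created above has length at most four, and all steps take polynomial time. ∎

Combining Theorem 1 with Lemma 2, (K1) and (K2) gives the reduction.

**Theorem 2.** *From an LCSM$^+$ instance $G$ one can build in polynomial time, by substituting gadgets, an SM instance $G'$ with $O(m\log^2n)$ edges. If the depths are bounded by a constant and the quotas by $q$, then $G'$ has $O(m\log 2q)$ edges. Moreover:*

1. *The projections of the stable matchings of $G'$ are exactly the stable matchings of $G$.*
2. *Every dominant matching of $G'$ projects to a maximum cardinality popular matching of $G$.*
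3. *Every popular maximum matching of $G'$ projects to a popular maximum matching of $G$.*

*Proof.* The size bounds follow from Theorem 1, as reduced quotas are at most $n$. For the three properties, apply Lemma 2 with $s=1$, with $s=2$, and with $s$ equal to the number of residents of $G'$. The last number is at least $|\mathcal R|$. ∎

## 4 A lower bound for all gadgets

We now allow arbitrary gadgets. Applicants may have long lists, and auxiliary residents may stay unmatched. We require correctness only on a simple family of instances.

Let $h$ have depth one, quota $q$ and a set $D$ of $d$ applicants. For $X\subseteq D$, the instance $G_X$ has residents $D$, the hospital $h$, and for each $r$ a unit-capacity hospital $g_r$ that lists only $r$. A resident $r\in X$ lists $h,g_r$. A resident $r\notin X$ lists $g_r,h$. Let $S_X$ assign the best $\min\{q,|X|\}$ members of $X$ to $h$, and every other resident $r$ to $g_r$.

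**Lemma 8.** *The matching $S_X$ is the only stable matching, the only popular matching and the only popular maximum matching of $G_X$.*

*Proof.* Matchings of all three kinds exist, and stable matchings are popular [19]. A matching that leaves some $r$ unmatched is neither maximum nor popular, since $(r,g_r)$ can be added. Any other matching different from $S_X$ admits one of the following moves:

- move some $r\notin X$ from $h$ to $g_r$;
- move some $r\in X$ from $g_r$ to a vacancy of $h$;
- exchange a member of $X$ at $h$ with a better member of $X$ who is not at $h$, sending the former to her own hospital.

Each move keeps all residents matched and wins by one vote. ∎

Fix a gadget $\Gamma$ for $h$, and let $G'_X$ be the result of substituting it in $G_X$. By Lemma 8, any gadget that is correct for one of the three problems meets the hypothesis of the next theorem.

**Theorem 3.** *Let $2\le q\le d/2$. Fix one of the three kinds of matching: stable, maximum cardinality popular, or popular maximum. Suppose that for every $X\subseteq D$, at least one matching of that kind in $G'_X$ projects to $S_X$. Then the size of $\Gamma$ is at least*
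$$\big(\lfloor d/q\rfloor-1\big)\log(q!)\ \ge\ \tfrac16\,d\log q .$$

According to the kind, let $s$ be 1, 2, or the number of residents of $G'_X$. This value does not depend on $X$. A projection is determined by the set of matched vertices, because $r$ is assigned to $h$ exactly when she is matched and $g_r$ is not. So (K2), (K3) and (K4) give:

$(*)$ For every $X$, every $s$-level stable matching of $G'_X$ projects to $S_X$.

We run deferred acceptance with levels [9, 14]. A free resident proposes down her list, starting at level 0. If she exhausts her list below level $s-1$, she starts again one level higher. A seat keeps the proposal with the largest key. Whatever the order of proposals, the result is $s$-level stable.

In an *initial phase*, let only the auxiliary residents propose, until none can continue. For an edge $e$ of $\Gamma$, let $b(e)$ be the highest level proposed along $e$ in this phase, or $-1$ if there was no proposal.

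Then let applicants *arrive* one at a time. Each arrival starts a single chain of proposals, which we run to its end. An applicant who exhausts her list in $\Gamma$ *leaves* for $g_r$, so applicants propose only at level 0. When the set $X$ has arrived, sending every other resident $r$ to $g_r$ completes a run on $G'_X$. By $(*)$, the applicants then held in $\Gamma$ are the best $\min\{q,|X|\}$ members of $X$.

The next lemma is what makes the bound independent of $s$.

**Lemma 9.** *After the initial phase, each edge $e$ of $\Gamma$ carries at most one proposal, and that proposal has level $b(e)+1$.*

*Proof.* This is clear for the edges of applicants. An auxiliary resident who is unmatched after the initial phase never proposes again.

Consider an auxiliary resident held along an edge $f$ at the end of the initial phase. If displaced, she proceeds cyclically through her list, proposing along each edge $e$ at level $b(e)+1$, until she comes back to $f$. Call her proposal along $f$ at level $b(f)+1$ her *return*. She uses an edge a second time only if her return is rejected, immediately or later.

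Consider the first rejection of any return, say along $f$. The seat prefers a proposal along another edge $f'$. No return was rejected earlier, so that proposal has level at most $b(f')+1$. At the end of the initial phase, however, the bid $b(f)$ along $f$ had a larger key than the bid $b(f')$ along $f'$. Adding one to both bids preserves this comparison, a contradiction. ∎

*Proof of Theorem 3.* For a sequence of arrivals, let $W$ be the set of edges that carry a proposal after the initial phase which is accepted, at least temporarily. We claim that $W$ determines, for each arriving applicant, who leaves as a result of her arrival.

By Lemma 9, the key of the proposal along each edge is fixed in advance. The proposals accepted by a seat have increasing keys. So $W$ determines their order, and hence the proposal that each of them displaces. The first displaces the seat's holder from the initial phase, if there is one. A proposal along an edge outside $W$ is itself rejected.

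Thus, for each proposal made, $W$ determines which resident becomes free and what she does next. Following these steps from an applicant's first proposal recovers her whole chain. This proves the claim.

Let $k=\lfloor d/q\rfloor$. Split the $kq$ worst applicants into groups $A_1,\dots,A_k$ of $q$ consecutive applicants, with $A_1$ the worst. Let the groups arrive in this order. Fix the order within $A_1$, and allow any order within each later group.

For $i\ge2$, the $j$-th arrival in $A_i$ causes the $j$-th worst member of $A_{i-1}$ to leave. Hence $W$ determines the order within every group. The $(q!)^{k-1}$ sequences therefore give distinct sets of edges, and $\Gamma$ has at least $(k-1)\log(q!)$ edges.

Finally, $k\ge2$ gives $d<(k+1)q\le3(k-1)q$, and $\log(q!)\ge\frac q2\log q$. ∎

**Discussion:** For $2\le q\le d/2$ and any fixed bound on the depth, Theorems 1 and 3 show that the optimal worst-case gadget size is $\Theta(d\log q)$. This holds for each of the three problems, and one gadget attains it for all three. The constant inherited from [2] is large. Batcher's networks [3] avoid that constant at the cost of another factor $\log 2q$.

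Two questions remain open. The first is whether the extra factor $\log d$ is necessary for deep classifications. The second concerns popular matchings that are not $s$-level stable. Theorem 2 covers the matchings that the algorithms of [19] produce, but it does not assert that every popular matching of $G$ is a projection of one of $G'$, or that every popular matching of $G'$ has a popular projection.
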